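# A SHORT PROOF OF CONSISTENCY FOR BAYES ESTIMATORS OF A BINARY REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

Why does a prior on step functions not overfit, even when the number of jumps has a very heavy tail? Coram and Lalley proved that in binary regression every *uniform mixture prior* with an unbounded number of jumps is $L^1$-consistent at every measurable regression function $f\not\equiv 1/2$. Their argument rests on the solution of a large deviations problem for predictive probabilities. We give a short, elementary proof that avoids this problem. A random step function with many jumps is, with overwhelming prior probability, weakly close to the constant $1/2$, and so a single linear statistic distinguishes it from $f$. Step functions with few jumps are handled by a histogram. The same argument shows that the posterior concentrates almost surely and exponentially fast.

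*AMS subject classifications.* 62G20, 62G08, 62F15.

*Key words and phrases.* Consistency, Bayes procedure, binary regression, hierarchical prior, exponential tests, spacings.

## 1. Introduction.

### 1.1. *Consistency of hierarchical Bayes procedures.*

By a theorem of Schwartz [14], a prior that charges every Kullback–Leibler neighborhood of the true distribution has a weakly consistent posterior. Consistency in $L^1$ needs more, and can fail [4]. For a hierarchical prior, the usual additional hypothesis is that complex models receive exponentially small weight. Coram and Lalley [7] found a natural family of priors for which no such hypothesis is needed, provided that one value of the true parameter is excluded. Our purpose is to give a short and self-contained proof of their theorem.

### 1.2. *Binary regression.*

A *regression function* is a Borel function $f:[0,1]\to[0,1]$. Under $P_f$ the pairs $(X_i,Y_i)$, $i\ge1$, are independent, the covariate $X_i$ is uniform on $[0,1]$, and the response $Y_i\in\{0,1\}$ has conditional mean $f(X_i)$. Functions that agree almost everywhere give the same law and are identified. Thus $f\not\equiv1/2$ means that $\|f-1/2\|_1>0$.

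Let $\pi_m$ be the law of the following random step function. Cut $[0,1]$ into $m+1$ *cells* at $m$ independent uniform *split points*, and give the cells independent uniform-$[0,1]$ *heights* $W_0,\dots,W_m$, independent of the split points. For a probability distribution $\nu$ on the nonnegative integers, the *uniform mixture prior* is
$$\pi^\nu=\sum_{m\ge0}\nu_m\pi_m .$$
Write $M(g)$ for the number of jumps of a step function $g$, and $Q^\nu(\cdot\,|\mathcal F_n)$ for the posterior given the $\sigma$-field $\mathcal F_n$ of the first $n$ observations.

**THEOREM 1.** *Let $\nu$ have infinite support, let $f\not\equiv1/2$ be a regression function, and let $\varepsilon>0$. There is a constant $c>0$, depending only on $\varepsilon$ and $\|f-1/2\|_1$, such that $P_f$-almost surely, for all large $n$,*
$$Q^\nu\big(\{g:\|g-f\|_1>\varepsilon\ \text{ or }\ M(g)>\varepsilon n\}\,\big|\,\mathcal F_n\big)\le e^{-cn}.\tag{1}$$
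*In particular,*
$$\lim_{n\to\infty}P_f\big\{Q^\nu(\{g:\|g-f\|_1>\varepsilon\}\,|\,\mathcal F_n)>\varepsilon\big\}=0.\tag{2}$$

Assertion (2) is Theorem 1 of [7], under the same hypotheses. Coram and Lalley remark that almost sure convergence could be obtained by elaborating their argument. Here it takes no extra work.

### 1.3. *Relation to other work.*

Diaconis and Freedman [8, 9] proved the analogous theorem for step functions on dyadic partitions. The exceptional role of the prior mean $1/2$ is their discovery, and the division of the models into "zones" is theirs too. Uniform mixture priors were introduced by Coram [6], who proved consistency for rapidly decreasing $\nu$ by the criterion of Barron, Schervish and Wasserman [4]. Walker's criterion [17] also restricts the tail of $\nu$; see [7], Section 1.3. Later work on step function priors, such as [12, 15], gives rates of concentration when the truth is itself a step function.

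The only earlier proof of (2) for arbitrary $\nu$ that we know is the one in [7]. It establishes an exact exponential decay rate for the predictive probabilities of models with about $\alpha n$ jumps, by means of two Poissonizations, an almost subadditive law of large numbers and thinning. It then proves a strict inequality for this rate by studying a rechargeable Pólya urn. Smaller models are treated with Beta function asymptotics and a uniform law of large numbers that depends on a covering lemma. None of these steps is used below. In exchange, we say nothing about the existence of the exact rate, which is of independent interest.

Our framework is classical. The use of tests, together with a Kullback–Leibler lower bound for the denominator in Bayes' formula, is due to Schwartz [14]. Barron [2] showed that the tests may ignore a set of exponentially small prior mass; see also [5], Theorem 3.11. Tests based on partitions into order $n$ sets appear in Barron [3]. Our union bound over sign patterns is the usual proof of the Bretagnolle–Huber–Carol inequality ([16], Appendix A.6), and a bound on the number of sign changes is exploited in binary regression by Ghosal and Roy [10]. Walker, Lijoi and Prünster [18] pointed out that strong consistency depends on the prior mass of densities that are weakly, but not strongly, close to the truth. Bariletto and Walker [1] have recently pursued that point of view to remove tail conditions for Gaussian mixtures.

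What we add is the observation that a single test disposes of all the large models at once, whatever their weights $\nu_m$ (Proposition 4). This brings the full theorem within reach of the classical method.

### 1.4. *Overfitting and weak concentration.*

The heights of a function $g$ drawn from $\pi_m$ are independent and have mean $1/2$. Hence, for a fixed bounded $h$, the integral $\int hg$ is close to $\frac12\int h$, except with probability exponentially small in $m$. If $h$ is the sign of $1/2-f$, then $\frac12\int h$ exceeds $\int hf$ by $\|f-1/2\|_1$, and a gap of fixed size in one integral is easy to detect from data. So we need not discard every function with many jumps, which would require $\nu$ to have a light tail. We discard only those for which the gap is missing. Their exponentially small mass comes from $\pi_m$ rather than from $\nu_m$.

Section 2 bounds the denominator and constructs the test. Section 3 treats functions with few jumps. Section 4 treats functions with many jumps and completes the proof.

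## 2. Preliminaries.

### 2.1. *Two standard facts.*

Beyond basic measure-theoretic probability, we use only the following.

**HOEFFDING'S INEQUALITY** [11]. *If $T$ is the average of $n$ independent random variables with values in $[-1,1]$, and $a>0$, then each of $P\{T\ge ET+a\}$ and $P\{T\le ET-a\}$ is at most $e^{-na^2/2}$.*

**REPRESENTATION OF SPACINGS** [13]. *The lengths, from left to right, of the cells formed by $m$ independent uniform points in $[0,1]$ have the joint law of $\xi_j/(\xi_0+\dots+\xi_m)$, $0\le j\le m$, where the $\xi_j$ are independent exponential random variables with mean $1$.*

From now on $\nu$, $f$ and $\varepsilon$ are fixed as in Theorem 1. Integrals with no measure indicated are Lebesgue integrals over $[0,1]$, and $\operatorname{sign}0=1$.

### 2.2. *Likelihood ratios.*

Put $p_g(x,1)=g(x)$ and $p_g(x,0)=1-g(x)$, and let $L_n(g)=\prod_{i\le n}p_g(X_i,Y_i)$. Since $L_n(f)>0$ almost surely under $P_f$, Bayes' formula can be written
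$$Q^\nu(B\,|\mathcal F_n)=\frac{R_n(B)}{R_n(\Theta)},\qquad R_n(B)=\int_B\frac{L_n(g)}{L_n(f)}\,d\pi^\nu(g),\tag{3}$$
where $\Theta$ is the set of all step functions from $[0,1]$ to $[0,1]$. For any event $A\in\mathcal F_n$, Fubini's theorem gives
$$E_f[\mathbf 1_A R_n(B)]=\int_B P_g(A\cap\{L_n(f)>0\})\,d\pi^\nu(g)\le\int_B P_g(A)\,d\pi^\nu(g).\tag{4}$$
This will control the numerator in (3). For the denominator we use Schwartz's bound, whose proof we include.

**LEMMA 1.** *For every $c>0$, $P_f$-almost surely, $R_n(\Theta)\ge e^{-cn}$ for all large $n$.*

PROOF. Fix $0<b<\min(1/2,\,c/8)$ and let
$$G=\{g\in\Theta:\ b\le g\le1-b,\ \|g-f\|_2<2b\}.$$
Choose a step function $\phi$ with values in $(0,1)$ and $\|\phi-f\|_2<b$. Then $g_0=b+(1-2b)\phi$ has heights in $(b,1-b)$ and lies in $G$, because $|g_0-\phi|\le b$. As $\nu$ has infinite support, we can add redundant split points and describe $g_0$ by $m$ distinct split points, where $\nu_m>0$. All sufficiently small perturbations of these split points and of the $m+1$ heights give functions in $G$. Hence $\pi^\nu(G)>0$.

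For $g\in G$, the inequality $\log t\le t-1$ gives
$$E_f\log\frac{p_f}{p_g}(X_1,Y_1)\le\int\Big(\frac{f^2}{g}+\frac{(1-f)^2}{1-g}-1\Big)=\int\frac{(f-g)^2}{g(1-g)}\le\frac{4b^2}{b(1-b)}\le8b.$$
Let $\mu$ be $\pi^\nu$ conditioned on $G$. By Jensen's inequality,
$$\log R_n(\Theta)\ge\log\pi^\nu(G)-\sum_{i=1}^n\int_G\log\frac{p_f}{p_g}(X_i,Y_i)\,d\mu(g).$$
The summands are i.i.d. They are integrable, since $\log p_g$ is uniformly bounded for $g\in G$ and $t\log t$ is bounded on $[0,1]$. Their mean is at most $8b<c$, so the strong law of large numbers finishes the proof. $\square$

### 2.3. *A test based on residuals.*

Set
$$a=\tfrac14\min\{\varepsilon,\ \|f-\tfrac12\|_1\},\qquad k=k_n=\lfloor a^2n/2\rfloor,\qquad h=\operatorname{sign}(\tfrac12-f).$$
The hypothesis $f\not\equiv1/2$ serves only to make $a$ positive. Take $n$ large enough that $k\ge1$, and divide $[0,1]$ into $k$ intervals of equal length, called *bins*. Let $\mathcal S_n$ consist of $h$ and the $2^k$ functions that take a constant value $\pm1$ on each bin. Define
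$$T_n(s)=\frac1n\sum_{i=1}^n s(X_i)\big(Y_i-f(X_i)\big),\qquad A_n=\{T_n(s)\le a\text{ for all }s\in\mathcal S_n\}.$$
Call a function $g\in\Theta$ *detectable* (at sample size $n$) if
$$\int s\,(g-f)\ge2a\qquad\text{for some }s\in\mathcal S_n.$$

**LEMMA 2.** (a) *$P_f$-almost surely, $A_n$ occurs for all large $n$.* (b) *If $g$ is detectable, then $P_g(A_n)\le e^{-k}$.*

PROOF. The terms of $T_n(s)$ lie in $[-1,1]$, and under $P_g$ they are independent with mean $\int s\,(g-f)$. Since $na^2/2\ge k$, Hoeffding's inequality gives (b). Under $P_f$ all the means vanish, so the same inequality gives $P_f(A_n^c)\le(2^k+1)e^{-k}$. This is summable in $n$, because $2<e$ and $k$ grows linearly with $n$. The Borel–Cantelli lemma gives (a). $\square$

## 3. Beginning and middle zones.

These zones together consist of the functions with at most $ak$ jumps, and we have no need to separate them. Such a function is constant on most bins, so its distance from $f$ shows in its bin averages.

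**PROPOSITION 3.** *For all large $n$, every $g\in\Theta$ with $M(g)\le ak$ and $\|g-f\|_1>\varepsilon$ is detectable.*

PROOF. Let $\bar\phi$ denote the function obtained by averaging $\phi$ over each bin. As $k\to\infty$, we have $\|\phi-\bar\phi\|_1\to0$ for continuous $\phi$. The same then holds for all $\phi\in L^1$, since continuous functions are dense and averaging is a contraction. Thus $\|f-\bar f\|_1\le a$ for all large $n$.

Next, $g=\bar g$ outside at most $M(g)$ bins, so $\|g-\bar g\|_1\le M(g)/k\le a$. The function $s=\operatorname{sign}(\bar g-\bar f)$ is constant on each bin and belongs to $\mathcal S_n$, and
$$\int s\,(g-f)=\|\bar g-\bar f\|_1\ge\|g-f\|_1-2a\ge2a.\qquad\square$$

## 4. The end zone.

There remain the functions with more than $ak$ jumps. Nearly all of them are detected by $h$ alone.

**PROPOSITION 4.** *Let $\rho=(1+a^2)/(1+a^2+a^4)<1$. For every $m\ge0$,*
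$$\pi_m\Big\{g:\int h\,(g-f)<2a\Big\}\le\rho^{m+1}.\tag{5}$$

We first deduce the theorem.

PROOF OF THEOREM 1. Let $B_n$ be the set of step functions in (1), and let $n$ be large. Since $ak\le\varepsilon n$, Proposition 3 shows that every $g\in B_n$ with $M(g)\le ak$ is detectable. By Proposition 4, the undetectable members of $B_n$ therefore have prior mass at most
$$\sum_{m>ak}\nu_m\rho^{m+1}\le\rho^{ak}.$$
Inequality (4) and Lemma 2(b) now give
$$E_f[\mathbf 1_{A_n}R_n(B_n)]\le e^{-k}+\rho^{ak}\le e^{-3cn}$$
for all large $n$, where $c>0$ depends only on $a$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\mathbf 1_{A_n}R_n(B_n)\le e^{-2cn}$ for all large $n$. By Lemmas 2(a) and 1, almost surely $\mathbf 1_{A_n}=1$ and $R_n(\Theta)\ge e^{-cn}$ for all large $n$. Substituting in (3) gives (1), and (2) follows. $\square$

PROOF OF PROPOSITION 4. Since $\int h\,(\frac12-f)=\|f-\frac12\|_1\ge4a$, every $g$ in the set (5) satisfies
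$$\int h\,(\tfrac12-g)\ge a.\tag{6}$$
Generate $g$ from $\pi_m$ using cell lengths $\xi_j/(\xi_0+\dots+\xi_m)$ as in Section 2.1, with heights $W_j$ independent of $\xi=(\xi_0,\dots,\xi_m)$. Let $h_j$ be the average of $h$ over the $j$th cell, and put $V_j=h_j(\frac12-W_j)$. Then (6) says that
$$\sum_{j=0}^m\xi_j(V_j-a)\ge0.$$
The $h_j$ are functions of $\xi$. So, given $\xi$, the $V_j$ are independent, symmetric and bounded in absolute value by $1$, and consequently $E(e^{a\xi_jV_j}\,|\,\xi)\le\cosh(a\xi_j)$. By Markov's inequality and the independence of the $\xi_j$, the probability of (6) is at most
$$E\exp\Big\{a\sum_{j=0}^m\xi_j(V_j-a)\Big\}\le\Big(E\big[e^{-a^2\xi_0}\cosh(a\xi_0)\big]\Big)^{m+1}.$$
Finally,
$$E\big[e^{-a^2\xi_0}\cosh(a\xi_0)\big]=\frac12\Big(\frac1{1+a^2-a}+\frac1{1+a^2+a}\Big)=\frac{1+a^2}{1+a^2+a^4}=\rho.\qquad\square$$
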